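# Arc Tolerance Analysis for Network Flow Problems with Random Demands

Claude

*Autonomous unpublished manuscript*

The tolerance sets of an optimal separable convex cost flow are determined by the nonsingleton shortest distances in its residual network. Sokkalingam and Sharma compute these distances in $O(n^3)$ time on $n$ nodes. We ask how many of them differ from the ordinary distances. In the worst case all $n(n-1)$ do. Now fix the network and the costs, with integer capacities and breakpoints and no ties between optimal flows, and let the integer supply/demand vector be random. We prove that the expected number is at most $n+(n-2)\varphi$, where $\varphi\in[1,n]$ depends only on the distribution, and that this bound is sharp. If a depot serves independent geometric extra demands of fixed mean at the other nodes, then $\varphi=O(1)$. We also give an algorithm that, from the optimal flow and optimal node potentials, finds all nonsingleton distances and all exact tolerance sets in $O(\varphi n^2\log n)$ expected time. The time bound extends to costs with ties if these are broken by random secondary costs.

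## 1. Introduction

Let $G=(N,A)$ be a directed network with $n$ nodes, $m$ arcs and a convex cost function on each arc. The separable convex cost flow (SCCF) problem asks for a cheapest flow that meets given supplies and demands within the arc capacities. The tolerance set of an arc describes the convex functions that may be substituted for its cost without destroying the optimality of a given flow. Sokkalingam and Sharma [16] showed that this set is determined by the two *nonsingleton shortest distances* between the ends of the arc. These are the distances in the residual network when the path consisting of the arc itself is forbidden. In this paper, we ask how often forbidding that path makes a difference, and we use the answer to compute tolerance sets faster.

For linear costs, Shier and Witzgall [15] find the tolerance intervals of an optimal basis in $O(n^2)$ time. Under degeneracy these can be smaller than the exact intervals. The algorithm of [16] is exact and takes $O(n^3)$ time, or $O(nm+n^2\log n)$ with Fibonacci heaps. This gap will be hard to close in the worst case, because the nonsingleton distances of a three-layer network with zero flow are the entries of a min-plus matrix product. Truly subcubic algorithms for that product were found only recently, by Alman and Vassilevska Williams [2], and their exponents are close to 3. For real entries, Essayag and Zabokritskiy [5] obtain $O(n^{2.993})$.

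Much better bounds are known for shortest paths with random *costs*. Karger, Koller and Phillips [10] and McGeoch [12] find all distances quickly when few arcs lie on shortest paths, as happens for independent uniform costs. Peres et al. [13] achieve $O(n^2)$ time on complete graphs with such costs. The smoothed analysis of Brunsch et al. [3] for flow problems also perturbs the costs. In tolerance analysis, however, the costs are the data under examination, and it is often the demands that fluctuate. We therefore let an adversary choose the network and the costs, and we make only the supply/demand vector random.

Capacities, supplies and the breakpoints of the cost functions are integers throughout, while slopes are arbitrary real numbers. We attach to the distribution of the supplies a number $\varphi$ between $1$ and $n$. When optimal flows are unique, we prove the following.

1. The expected number of ordered pairs whose nonsingleton and ordinary distances differ is at most $n+(n-2)\varphi$, and this is sharp (Theorem 3.2 and Property 3.3). For a uniformly random feasible supply vector, the expectation does not depend on the costs at all. It is twice the expected size of a capacity-weighted random forest (Theorem 3.4).
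2. Given the optimal flow and optimal node potentials, all nonsingleton distances and all tolerance sets can be computed exactly in $O(\varphi n^2\log n)$ expected time (Theorem 4.4).

Section 4.4 extends the second result to tied costs with random tie-breaking, and to transportation problems in which the supplies stay fixed.

For example, take any instance and give each node an independent geometric extra demand of mean one, served from a depot. Then $\varphi\le2$, so fewer than $3n$ pairs are exceptional on average. The expected time is $O(n^2\log n)$, within a logarithmic factor of the number of distances computed. The gain does not come from removing degeneracy: with unit capacities, every arc is at a bound whatever the demands may be.

Our count has several ancestors. For the uniform distribution, the bound $2(n-1)$ reflects the fact that the cells of a hyperplane arrangement in $\mathbb R^d$ have fewer than $2d$ facets on average (Fukuda et al. [6]). Our charging argument is in the spirit of Haussler, Littlestone and Warmuth [9]. The tree in Lemma 3.1 is a relative of Cunningham's strongly feasible bases [4] and of Postnikov's correspondence between trees and lattice points [14]. Theorem 3.4 is a shortest path counterpart of the identity between reachability in credit networks and connectivity in random forests studied by Goel et al. [8].

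The count alone does not give the algorithm, because nonsingleton shortest paths use arcs that lie on no shortest path. The main new step is a screening procedure that locates these arcs, with the disjoint paths algorithm of Suurballe and Tarjan [18] as a subroutine.

Section 2 fixes the notation and the random model. Section 3 counts the exceptional pairs, Section 4 presents the algorithm, and Section 5 closes with some remarks.

## 2. Notation and background

Our terminology is that of [1, 16]. Residual arcs are named by their ends, so we assume that there are no loops and that at most one arc joins any two nodes. We use the following notation:

(i) $N=\{1,\dots,n\}$ with $n\ge2$, and $e_i$ is the unit vector of node $i$;

(ii) $u_{ij}$ is the capacity of arc $(i,j)$, a positive integer;

(iii) $C_{ij}$ is its cost function, convex and linear between consecutive integers;

(iv) $b\in\mathbb Z^N$ is the supply/demand vector, with entries summing to zero.

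The problem is to minimize $C(x)=\sum_{(i,j)\in A}C_{ij}(x_{ij})$ subject to

$$
\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b(i)\quad(i\in N),\qquad 0\le x_{ij}\le u_{ij}\quad((i,j)\in A).\tag{2.1}
$$

This covers linear costs, and also integer flows with arbitrary convex costs. We call $b$ *feasible* if (2.1) has a solution. In that case it has an integer optimal flow, whose cost we denote by $F(b)$.

The costs are *generic* if every feasible $b$ has only one optimal flow. Any costs become generic when $\delta2^k$ is added to the slopes of the $k$th arc, for small $\delta>0$, since no cycle of $G$ can then have marginal cost zero.

To treat ties later, we also need a local notion. A feasible $b$ is *regular* if every feasible vector $b+e_i-e_j$, including $b$ itself, has only one optimal flow. For generic costs, every feasible vector is regular.

### 2.1. Residual networks and tolerance sets

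Let $x$ be an integer optimal flow for $b$. Write $C^+_{ij}$ and $C^-_{ij}$ for the right and left derivatives of $C_{ij}$ at $x_{ij}$. The residual network $G(x)$ has an arc $(i,j)$ of cost $\hat c_{ij}=C^+_{ij}$ if $x_{ij}<u_{ij}$, and an arc $(j,i)$ of cost $\hat c_{ji}=-C^-_{ij}$ if $x_{ij}>0$. It has no negative cycle. An *optimal node potential* is a vector $\pi$ with $\hat c_{ij}-\pi(i)+\pi(j)\ge0$ on every arc of $G(x)$.

Let $d_p(q)$ be the distance from $p$ to $q$ in $G(x)$. For $p\ne q$, the nonsingleton distance $\tilde d_p(q)$ is the distance after the arc $(p,q)$, if present, has been deleted. Either may be infinite. An arc $(p,q)$ of $G(x)$ is *tight* if $\hat c_{pq}=d_p(q)$. Every arc of a shortest path is tight.

Paths are simple, and $P[i,j]$ denotes the part of a path or tree $P$ leading from $i$ to $j$. For a path $P$ in the underlying undirected graph, let $\chi(P)\in\{0,\pm1\}^A$ be the unit flow along $P$. Then $x+\chi(P)$ respects the capacity bounds exactly when $P$ is a directed path of $G(x)$, and in that case its cost is $C(x)+\hat c(P)$. The following standard fact underlies the successive shortest path method [1, Chapters 9 and 14].

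**Property 2.1.** Node $j$ is reachable from node $i$ in $G(x)$ if and only if $b+e_i-e_j$ is feasible. In that case
$$d_i(j)=F(b+e_i-e_j)-F(b),$$
and a path $P$ from $i$ to $j$ is a shortest path of $G(x)$ if and only if $x+\chi(P)$ is optimal for $b+e_i-e_j$.

**Theorem 2.2** ([16, Lemma 3.4]). *The flow $x$ stays optimal when $C_{pq}$ is replaced by a convex function $\hat C_{pq}$ if and only if*

(a) *$\hat C^+_{pq}\ge-\tilde d_q(p)$ in case $x_{pq}<u_{pq}$, and*

(b) *$\hat C^-_{pq}\le\tilde d_p(q)$ in case $x_{pq}>0$.*

Thus each tolerance set can be read off from two nonsingleton distances.

### 2.2. Three subroutines

We charge unit time for evaluating a marginal cost and for adding, subtracting or comparing costs.

**Theorem 2.3.** *Consider a directed graph with $n$ nodes, $m'$ arcs and nonnegative costs.*

(a) (Karger, Koller and Phillips [10]; see also [12].) *All distances can be found in $O(nh+n^2\log n)$ time, where $h$ is the number of tight arcs.*

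(b) (Suurballe and Tarjan [18].) *For a given node $i$, the least total cost of two arc-disjoint paths from $i$ to $z$ can be found for all nodes $z$ together in $O((m'+n)\log n)$ time.*

(c) (Sokkalingam and Sharma [16, Sections 4.2 and 5], using heaps.) *For a given node $p$, all nonsingleton distances from $p$ can be found in $O((m'+n)\log n)$ time.*

### 2.3. Random demands

Let $b$ be drawn from a distribution $\mu$. An infeasible draw contributes zero to all counts and running times. To condition on feasibility, divide our bounds by its probability.

Let $Y$ be the set of vectors in $\mathbb Z^N$ whose entries sum to $-1$, and define

$$
\varphi=\varphi(\mu)=\sum_{y\in Y}M_y,\qquad\text{where } M_y=\max_{t\in N}\mu(y+e_t).\tag{2.2}
$$

Since $\sum_y\mu(y+e_t)=1$ for each $t$, we have $1\le\varphi\le n$. A deterministic $b$ has $\varphi=n$.

The parameter has a simple meaning. Draw $b$ and add one unit of demand at a uniformly random node. Then $\varphi/n$ is the best probability with which an observer who sees only the result can name that node.

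**Property 2.4.** Fix a supply/demand vector $b^0$ and a depot $r\in N$, and let $b=b^0+\sum_i\xi_i(e_r-e_i)$.

(a) If the $\xi_i$, $i\ne r$, are independent and $\Pr(\xi_i=k)=(1-\theta)\theta^k$ for $k\ge0$, then $\varphi\le1/\theta$.

(b) If they are independent Poisson variables with means $\lambda_i\ge\lambda>0$, then $\varphi\le2+(\ln n)/\lambda$.

(c) If $\xi$ counts $k$ unit demands placed independently and uniformly on $N$, then $\varphi\le2+(n\ln n)/(k+1)$.

*Proof.* For (a) and (b), write $y=b^0-e_r+\sum_{i\ne r}\eta_i(e_r-e_i)$. Then $b=y+e_r$ means $\xi=\eta$, and for $t\ne r$, $b=y+e_t$ means $\xi=\eta-e_t$. Only $\eta\ge0$ contributes to (2.2). If $g_t$ is the probability function of $\xi_t$, it follows that
$$
\varphi=\mathbb E\max\Bigl\{1,\ \max_{t\ne r}\frac{g_t(\xi_t-1)}{g_t(\xi_t)}\Bigr\}.
$$
In case (a), each ratio is at most $1/\theta$. In case (b), the ratio is $\xi_t/\lambda_t$, and
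$$\mathbb E\exp(\lambda\xi_t/\lambda_t)=\exp\bigl(\lambda_t(\exp(\lambda/\lambda_t)-1)\bigr)\le\exp(2\lambda).$$
Jensen's inequality now gives $\exp(\lambda\varphi)\le n\exp(2\lambda)$.

For (c), write $y=b^0+ke_r-\eta$ and put $\lambda=(k+1)/n$. Then $\mu(y+e_t)$ is $\eta_t/\lambda$ times the probability that $k+1$ uniform demands have count vector $\eta$. Hence $\varphi=\mathbb E\max_t\eta_t/\lambda$ for this random $\eta$. Since $\mathbb E\exp(\eta_t)\le\exp(2\lambda)$, we conclude as in (b). □

## 3. Counting the exceptional pairs

Let $b$ be regular. By Property 2.1, shortest paths in its residual network are unique. Hence $\tilde d_p(q)\ne d_p(q)$ if and only if $(p,q)$ is a tight arc. Let $h(b)$ be the number of these pairs, and put $h(b)=0$ if $b$ is not regular.

Our arguments compare the instances $y+e_1,\dots,y+e_n$ for a fixed $y\in Y$. Their shortest paths are governed by a single tree.

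**Lemma 3.1.** *Suppose that $y+e_t$ is regular for at least one $t$. Let $N_y$ be the set of nodes $t$ for which $y+e_t$ is feasible, and let $x^t$ be the unique optimal flow for $y+e_t$. There is a tree $\Gamma_y$ on $N_y$, contained in the underlying graph of $G$, such that for all $i,j\in N_y$:*

(a) *$x^i-x^j=\chi(\Gamma_y[i,j])$;*

(b) *$\Gamma_y[i,j]$ is the unique shortest path from $i$ to $j$ in $G(x^j)$.*

*Proof.* Join $i,j\in N_y$ in $\Gamma_y$ when they are adjacent in $G$ and $x^i-x^j$ is the unit flow along the one-arc path from $i$ to $j$. This relation is symmetric. The differences $x^i-x^j$ telescope along any walk in $\Gamma_y$. The unit flow around a cycle is nonzero, so $\Gamma_y$ has no cycle, and (a) holds within each component.

Now let $i,j\in N_y$. By Property 2.1, $G(x^j)$ contains a shortest path from $i$ to $j$. Let $P$ be any such path. For each node $z$ of $P$, the path $P[z,j]$ is also shortest. Therefore $z\in N_y$ and $x^z=x^j+\chi(P[z,j])$. Consecutive nodes of $P$ are thus joined in $\Gamma_y$. This shows that $\Gamma_y$ is connected and that $P=\Gamma_y[i,j]$. □

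**Theorem 3.2.** *For every network and every distribution $\mu$,*
$$
\mathbb E\,h(b)\le n+(n-2)\varphi.\tag{3.1}
$$
*In particular, for generic costs this bounds the expected number of ordered pairs with $\tilde d_p(q)\ne d_p(q)$.*

*Proof.* Let $b$ be regular, let $(i,j)$ be tight for $b$, and put $y=b-e_j$. By Lemma 3.1(b), $\{i,j\}$ is an edge of $\Gamma_y$. We can recover $b$ and $(i,j)$ from $y$, this edge and its end $j$. Taking $\Gamma_y$ to be empty when the lemma does not apply, we obtain
$$
\mathbb E\,h(b)\le\sum_{y\in Y}\ \sum_{\{i,j\}\in\Gamma_y}\bigl(\mu(y+e_i)+\mu(y+e_j)\bigr).\tag{3.2}
$$
Extend $\Gamma_y$ arbitrarily to a tree on $N$, and root it at a node $t$ with $\mu(y+e_t)=M_y$. The child ends of the $n-1$ edges run through all nodes other than the root. Each parent end contributes at most $M_y$. So the inner sum is at most
$$
\sum_{t\in N}\mu(y+e_t)-M_y+(n-1)M_y .
$$
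Summing over $y$ gives (3.1). □

For generic costs, (3.2) is an equality, since by Lemma 3.1(b) each edge $\{i,j\}$ of $\Gamma_y$ gives a tight arc $(i,j)$ of $G(x^j)$. We use this to show that (3.1) is sharp over the whole range of $\varphi$.

**Property 3.3.** For every $n$, every $\varphi_0\in(1,n]$ and every $\gamma>0$, there are a network with generic costs and a distribution with $\varphi\le\varphi_0$ such that $\mathbb E\,h(b)\ge n+(n-2)\varphi_0-\gamma$.

*Proof.* Join every two nodes by an arc of capacity $2U$. Give it cost $(x-U)^2$ at the integers, plus a small linear term that makes the costs generic. Let $b^*$ be the supply vector of the constant flow $U$. All $n(n-1)$ residual arcs of this flow have cost close to $1$. Hence the flow is optimal and $h(b^*)=n(n-1)$.

Fix a node $r$. Let $\nu$ be the uniform distribution on the vectors $b^*+\sum_{i\ne r}\xi_i(e_r-e_i)$ with $0\le\xi_i\le U$, all of which are feasible. Parametrize $y$ by $\eta$ as in the proof of Property 2.4(a). Only vectors with $0\le\eta_i\le U+1$ contribute to $\varphi(\nu)$, so $\varphi(\nu)\to1$ as $U\to\infty$. If $1\le\eta_i\le U$ for all $i$, then every $y+e_t$ lies in the support of $\nu$, and $\Gamma_y$ has $n-1$ edges. Equality in (3.2) therefore gives $\mathbb E_\nu h\ge2(n-1)-o(1)$.

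Now draw $b^*$ with probability $\alpha$, and otherwise draw from $\nu$. Since (2.2) is convex in $\mu$, this distribution has $\varphi\le\alpha n+1-\alpha+o(1)$. Moreover,
$$
\mathbb E\,h\ge\alpha n(n-1)+2(1-\alpha)(n-1)-o(1)=n+(n-2)(\alpha n+1-\alpha)-o(1).
$$
Choose $\alpha$ so that $\alpha n+1-\alpha$ is just below $\varphi_0$, and take $U$ large. □

For one distribution we can give the answer arc by arc. Give each forest of the underlying graph of $G$, including the empty one, the product of its capacities as weight. Let $Z(G)$ be the total weight, and let $\Phi$ be a forest chosen with probability proportional to its weight.

**Theorem 3.4.** *Let the costs be generic, and let $b$ be uniform on the feasible vectors. Then for every $(p,q)\in A$,*
$$
\Pr\bigl(\tilde d_p(q)\ne d_p(q)\bigr)=\Pr\bigl(\tilde d_q(p)\ne d_q(p)\bigr)=\Pr\bigl((p,q)\in\Phi\bigr).
$$
*Consequently $\mathbb E\,h(b)=2\,\mathbb E|\Phi|\le2(n-1)$.*

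*Proof.* The orientations of a multigraph have as many distinct outdegree vectors as the multigraph has forests (Stanley [17]; Kleitman and Winston [11]). Splitting every arc into unit arcs, we see that $G$ has $Z(G)$ feasible vectors.

Let $a=(p,q)$ and $v=e_p-e_q$. The lines $b+\mathbb Zv$ that contain a feasible vector correspond bijectively to the feasible vectors of the contracted network $G/a$, in which parallel arcs are kept. So there are $Z(G/a)$ such lines.

On each line the feasible vectors form an interval. At its first point $x_a=0$, and at its last point $x_a=u_a$, since otherwise the interval could be extended. The step from $b$ to $b+v$ augments along the shortest path from $p$ to $q$. It raises $x_a$ by one if $(p,q)$ is tight, and otherwise leaves $x_a$ unchanged. Hence $(p,q)$ is tight at exactly $u_a$ points of each line. Walking in the opposite direction gives the same count for $(q,p)$.

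Finally, $u_aZ(G/a)$ is the total weight of the forests that contain $a$. □

## 4. Algorithm for finding all tolerance sets

Theorems 3.2 and 2.3(a) already give the ordinary distances in $O(\varphi n^2+n^2\log n)$ expected time. It remains to find $\tilde d_p(q)$ for the tight arcs $(p,q)$, and for this the tight arcs are not enough. For example, with generic linear costs and a nondegenerate optimal basis, they are just the two directions of the tree arcs. Every nonsingleton path between the ends of a tree arc must then use other arcs.

We will build, for each node $p$, a list $L(p)$ that contains the other arcs needed for the paths starting at $p$. The expected total length of the lists will be $O(\varphi n^2)$.

### 4.1. Slacks and excesses

The input is an integer optimal flow $x$ and an optimal node potential $\pi$. The subroutines are run on reduced costs, which are nonnegative. Passing to reduced costs shifts the costs of all walks from $i$ to $j$ by the same amount, so we may reason with $\hat c$ itself.

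Let $H$ be the set of tight arcs. The *slack* of a nontight arc $(i,j)$ is $\hat c_{ij}-d_i(j)>0$. To separate equal slacks, we add $\varepsilon j$ to the cost of every nontight arc $(i,j)$, where $\varepsilon$ is a positive infinitesimal. These *adjusted costs* are stored as pairs and compared lexicographically. They change no distance and no shortest path.

The *excess* of a walk from $i$ to $z$ is its adjusted cost minus $d_i(z)$. It is never negative. A nontight arc $(i,j)$ has excess
$$
\sigma_{ij}=\hat c_{ij}-d_i(j)+\varepsilon j .
$$

### 4.2. The screening procedure

For a node $i$, let $H_i$ consist of $H$ and all arcs of $G(x)$ that leave $i$. Let $T_i\subseteq H$ be a shortest path tree on the nodes reachable from $i$, with predecessor indices $\operatorname{pred}(z)$. Let $D_i(z)$ be the least total excess of two arc-disjoint paths from $i$ to $z$ in $H_i$, or $\infty$ if there are no two such paths.

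A small value of $D_i(z)$ certifies that $z$ can still be reached cheaply from $i$ after any one arc is deleted. Algorithm 4.1 moves each nontight arc $(i,j)$ up the tree from $j$ until it meets such a certificate.

```
procedure screen(i);
begin
    compute T_i and all labels D_i(z);
    for each nontight arc (i,j) of G(x) do
    begin
        z := j;
        while z ≠ i and D_i(z) ≥ σ_ij do
        begin
            add (i,j) to L(pred(z));
            z := pred(z);
        end;
    end;
end.
```

**Algorithm 4.1**

Let $S_{ij}$ be the set of values of $z$ for which the body of the while loop is executed for $(i,j)$. It is a final segment of the path $T_i[i,j]$, and it does not contain $i$. If we start from empty lists and screen every node, the total length of the lists is
$$
\Lambda=\sum_p|L(p)|=\sum_{(i,j)}|S_{ij}|.
$$

We first show that the lists contain everything we need. This does not require regularity.

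**Lemma 4.1.** *For all $p\ne q$, the nonsingleton distance from $p$ to $q$ in $H\cup L(p)$ equals $\tilde d_p(q)$.*

*Proof.* If $(p,q)$ is not a tight arc, both quantities equal $d_p(q)$. If $\tilde d_p(q)=\infty$, there is nothing to prove. So let $a=(p,q)$ be tight, and let $Q$ be a path from $p$ to $q$ of least adjusted cost in $G(x)-a$. Then $\hat c(Q)=\tilde d_p(q)$. We show that every nontight arc $(i,j)$ of $Q$ belongs to $L(p)$.

No walk from $i$ to $j$ that avoids $a$ has excess below $\sigma_{ij}$. Otherwise we could substitute it for $(i,j)$, discard cycles, and improve $Q$. In particular $T_i[i,j]$, whose excess is zero, contains $a$.

Suppose that $D_i(z)<\sigma_{ij}$ for some node $z$ of $T_i[q,j]$. One of the two arc-disjoint paths that define $D_i(z)$ avoids $a$, and its excess is at most $D_i(z)$. Appending $T_i[z,j]$ gives a walk to $j$ that avoids $a$ and has the same excess, a contradiction.

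Hence the loop runs through all of $T_i[q,j]$. At $z=q$ it adds $(i,j)$ to $L(p)$. □

On a single input, the sets $S_{ij}$ with a common $i$ may overlap. The key fact is that they become disjoint when each $j$ is examined on its own input $y+e_j$.

**Lemma 4.2.** *Fix $y\in Y$ and $i\in N$. Let $J$ be the set of nodes $j$ such that $y+e_j$ is regular and $(i,j)$ is a nontight arc of its residual network. For $j\in J$, let $S^j$ be the set $S_{ij}$ computed on input $y+e_j$. Then the sets $S^j$, $j\in J$, are pairwise disjoint.*

*Proof.* We may assume that $J$ is nonempty. Then Lemma 3.1 applies, and $i\in N_y$ by Property 2.1. Write $\Gamma=\Gamma_y$ and $F_t=F(y+e_t)$. By Lemma 3.1(b), $S^j$ is a final segment of $\Gamma[i,j]$. Let $\sigma^j$ be the excess of $(i,j)$ on input $y+e_j$. These numbers are distinct, because their $\varepsilon$-terms are.

Suppose that $S^j$ meets $S^k$, where $\sigma^k<\sigma^j$. Let $z$ be the last common node of $\Gamma[i,j]$ and $\Gamma[i,k]$. Both sets are final segments, so both contain $z$. In particular $z\ne i$. We will show that $D_i(z)\le\sigma^k$ on input $y+e_j$, which contradicts $z\in S^j$.

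The path $\Gamma[k,j]$ consists of $\Gamma[k,z]$ and $\Gamma[z,j]$, so it avoids $i$. By Lemma 3.1(a), the flows $x^j$ and $x^k$ agree on all arcs incident with $i$. Therefore $(i,k)$ is an arc of $G(x^j)$, with the same cost $\hat c_{ik}$ as in $G(x^k)$. By Lemma 3.1(b), $\Gamma[k,j]$ is a shortest path of $G(x^j)$, so its arcs are tight there. Thus, on input $y+e_j$, the network $H_i$ contains the path
$$
Q:\quad(i,k)\ \text{ followed by }\ \Gamma[k,z].
$$

This path is arc-disjoint from $\Gamma[i,z]$. Indeed, $\Gamma[k,z]$ and $\Gamma[i,z]$ use different edges of $\Gamma$. Also, $\{i,k\}$ is not an edge of $\Gamma$, because $(i,k)$ is not tight in $G(x^k)$.

In $G(x^j)$, the shortest paths $\Gamma[k,j]$ and $\Gamma[i,j]$ cost $F_k-F_j$ and $F_i-F_j$, by Property 2.1. Appending $\Gamma[z,j]$ to both $Q$ and $\Gamma[i,z]$, we find
$$
\hat c(Q)-\hat c(\Gamma[i,z])=\hat c_{ik}+(F_k-F_j)-(F_i-F_j)=\hat c_{ik}-(F_i-F_k).
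$$
The right-hand side is the slack of $(i,k)$ on input $y+e_k$. Only the first arc of $Q$ can carry an $\varepsilon$-term, and that term is $\varepsilon k$. So on input $y+e_j$, the path $Q$ has excess at most $\sigma^k$, while $\Gamma[i,z]$ has excess zero. Hence $D_i(z)\le\sigma^k$. □

Let $\Lambda(b)$ be the value of $\Lambda$ on input $b$ if $b$ is regular, and zero otherwise.

**Lemma 4.3.** $\mathbb E\,\Lambda(b)\le n(n-1)\varphi$.

*Proof.* Fix $i$, and substitute $b=y+e_j$ in the term belonging to the arc $(i,j)$. The expected contribution of the arcs leaving $i$ becomes
$$
\sum_{y\in Y}\sum_{j\in J}\mu(y+e_j)\,|S^j|\ \le\ \sum_{y\in Y}M_y\sum_{j\in J}|S^j|\ \le\ (n-1)\varphi,
$$
where $J$ and $S^j$ depend on $y$ and $i$ as in Lemma 4.2. Now sum over $i$. □

### 4.3. The algorithm

The complete algorithm has four steps.

(i) Find all distances in $G(x)$ by Theorem 2.3(a), and read off $H$.

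(ii) Empty the lists and run screen$(i)$ for each node $i$. Obtain $T_i$ by Dijkstra's algorithm on $H$. Obtain $D_i(z)$ by applying Theorem 2.3(b) to $H_i$ with adjusted costs and subtracting $2d_i(z)$.

(iii) For each node $p$, find the nonsingleton distances from $p$ in $H\cup L(p)$ by Theorem 2.3(c).

(iv) Read off the tolerance sets by Theorem 2.2.

Correctness follows from Lemma 4.1. Step (i) takes $O(n|H|+n^2\log n)$ time. Each $H_i$ has fewer than $|H|+n$ arcs, so step (ii) takes $O(n(|H|+n)\log n+\Lambda)$. Step (iii) takes $O((|H|+|L(p)|+n)\log n)$ for node $p$. The total is
$$
O\bigl((n^2+n|H|+\Lambda)\log n\bigr).\tag{4.1}
$$
On every input, $|H|\le2m$ and $\Lambda\le2mn$. For generic costs, Theorem 3.2 and Lemma 4.3 bound the expectations of $|H|$ and $\Lambda$. We have proved the following.

**Theorem 4.4.** *Consider an SCCF problem with integer capacities, breakpoints and supplies. Given an integer optimal flow and an optimal node potential, the algorithm finds all nonsingleton shortest distances and all tolerance sets in $O((nm+n^2)\log n)$ worst-case time. If the costs are generic and $b$ is drawn from $\mu$, its expected time is $O(\varphi(\mu)\,n^2\log n)$.*

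The algorithm is deterministic and does not need to know $\mu$. For generic costs, Property 2.4 gives the following bounds.

| Extra demands added to an arbitrary instance | Expected time |
|---|---|
| Independent geometric, fixed positive mean | $O(n^2\log n)$ |
| Independent Poisson, means at least $\ln n$ | $O(n^2\log n)$ |
| Independent Poisson, means at least $1$ | $O(n^2\log^2n)$ |
| $k$ units at uniformly random nodes, $1\le k\le n$ | $O((n^3/k)\log^2n)$ |

### 4.4. Two extensions

If the costs are not generic, we select among the optimal flows by secondary costs of $O(\log n)$ bits. The isolation argument below is of the kind used for flows by Gamarnik, Shah and Wei [7].

**Theorem 4.5.** *Let the costs be as in Section 2, but not necessarily generic. Choose $w_a$, $a\in A$, uniformly from $\{1,\dots,2mn^3\}$, independently of each other and of $b$. Suppose we are given an integer optimal flow $x$ and an optimal node potential for the cost $C(x)+\delta\,w\cdot x$, where $\delta$ is a positive infinitesimal. Then $x$ is optimal for $C$, and all its nonsingleton distances and tolerance sets with respect to $C$ can be found in $O(\varphi n^2\log n)$ expected time.*

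*Proof.* The optimal flows for the perturbed cost are those optimal flows for $C$ that minimize $w\cdot x$. Run the algorithm on the perturbed cost, with $\varepsilon$ infinitely smaller than $\delta$, and then drop the $\delta$-terms. This gives the nonsingleton distances for $C$.

There are only finitely many integer flows and paths, so in the analysis $\delta$ may be treated as a small real number. For each fixed $w$, the regular inputs contribute $O(\varphi n^2\log n)$ to the expected time, by (4.1), Theorem 3.2 and Lemma 4.3. Any other input takes $O(n^3\log n)$ time. It therefore suffices to show that a fixed feasible $b$ fails to be regular with probability at most $1/n$.

Fix a feasible vector $b'$. By complementary slackness, its optimal flows for $C$ are the feasible flows that satisfy certain bounds $\alpha_a\le x_a\le\beta_a$, which do not depend on $w$. Suppose that $w\cdot x$ has two minimizers on this polytope, and extend the segment between them as far as possible. We obtain an arc $a$ and one of its two bounds that is attained by one minimizer and not by another.

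For a given arc, a given bound and given values of the other weights, this happens for at most one value of $w_a$. Indeed, if some minimizer has $x_a=\alpha_a$, then all minimizers do after any increase of $w_a$. The same holds for $\beta_a$ after any decrease.

So $b'$ has several optimal flows for the perturbed cost with probability at most $2m/(2mn^3)=n^{-3}$. There are at most $n^2$ vectors $b'=b+e_i-e_j$, and the claim follows. □

In a transportation problem it is natural to keep the supplies fixed and to let only the demands vary. More generally, let $R$ be a set of nodes that contains an end of every arc. Define $\varphi_R(\mu)$ as in (2.2), with the maximum restricted to $t\in R$. Let $\mu^-$ be the distribution of $-b$.

**Theorem 4.6.** *Let the costs be generic. Given $R$, the optimal flow and an optimal node potential, all nonsingleton distances and tolerance sets can be found in $O\bigl((\varphi_R(\mu)+\varphi_R(\mu^-))\,n^2\log n\bigr)$ expected time.*

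*Proof.* Call a residual arc *forward* if its head is in $R$, and *backward* otherwise. The tail of a backward arc lies in $R$. Let the $\varepsilon$-term of a nontight arc use the number of its head if the arc is forward, and of its tail if it is backward.

In (3.2), a tight forward arc contributes a term $\mu(y+e_j)$ with $j\in R$. The expected number of such arcs is therefore at most $2(n-1)\varphi_R(\mu)$. Run Algorithm 4.1 with its for loop restricted to forward arcs. The proofs of Lemmas 4.2 and 4.3, with $J\subseteq R$, bound the expected number of list entries by $n(n-1)\varphi_R(\mu)$.

Reversing all arcs of $G$ and negating $b$ keeps the flow optimal and reverses its residual network. Screen the backward arcs in this reversed network, where their heads lie in $R$. Whenever such an arc moves past the reversal of a tight arc $(p,q)$, add it to $L(p)$. The same two bounds then hold for the backward arcs, with $\varphi_R(\mu^-)$ in place of $\varphi_R(\mu)$.

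The proof of Lemma 4.1 treats the nontight arcs of $Q$ one at a time. It applies to a backward arc after reversing $Q$. So the output is correct, and (4.1) gives the time bound. □

For example, let $R$ be the set of sinks of a transportation problem, including a dummy sink $r$ that absorbs the surplus. Change each other demand independently by an integer $k$, chosen with probability proportional to $\theta^{|k|}$, where $0<\theta<1$. The calculation in Property 2.4(a) bounds both parameters by $1/\theta$. For generic costs and fixed $\theta$, the expected time is again $O(n^2\log n)$.

## 5. Concluding remarks

For integer data and generic costs, an instance in which most nonsingleton distances differ from the ordinary ones needs carefully tuned demands. A geometric fluctuation of constant size at each node leaves only $O(n)$ exceptional pairs on average. Exact tolerance analysis then takes expected time within a logarithmic factor of the $O(n^2)$ bound that Shier and Witzgall obtained for the intervals of one basis. Since the tight arcs determine all distances, Theorem 3.2 also bounds the expected number of facets of the polyhedron of optimal node potentials.

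These results concern the instance actually drawn, and they do not improve the worst case. They improve on the heap implementation of [16] when $m$ is large compared with $\varphi n\log n$. We leave two questions open. On sparse networks, can the $m$ tolerance sets alone be found in truly subquadratic expected time? And does Theorem 4.5 remain true when an adversary, rather than a secondary cost, chooses among tied optimal flows?
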